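# THE PRICE OF A SEPARABLE RULE IN SEARCH FOR ONE OF MANY OBJECTS

Claude

*Autonomous unpublished manuscript*

A random number $N\ge1$ of objects is spread multinomially over $m$ boxes, which are searched, at a cost, until some object turns up. Smith and Kimeldorf proved that for $m\ge3$ an optimal separable (index) rule exists exactly when $N$ is positive-Poisson. We determine, up to absolute constant factors, what such rules lose under every other distribution. Let $D$ be the supremum, over the posterior distributions of $N$, of the uniform distance from the generating function to the positive-Poisson family. For $m\ge4$, the least worst-case relative excess cost of a separable strategy has order $D$. The same holds for $m=3$ if the search may also start from a posterior distribution. In particular, the loss has order $1/n$ for exactly $n\ge2$ objects and $m\ge3$. As $m$ and the prior vary, the most inviting rule can lose arbitrarily many times more than the best separable strategy.

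## 1. Introduction and summary

We work in the model of Smith and Kimeldorf (1975). The number of objects has distribution $\mathbf p=(p_1,p_2,\dots)$, and each object independently lies in box $k$ with probability $\pi_k>0$. A search of box $k$ costs $c_k>0$ and detects each object there independently with probability $\alpha_k\in(0,1]$. The *risk* of a strategy is the expected amount paid up to the first detection. The least possible risk is denoted by $V$. Put

$$G(s)=\sum_{n\ge1}p_ns^n,\qquad h(x)=h_{\mathbf p}(x)=1-G(1-x).$$

The function $h$ is continuous, strictly increasing and concave, with $h(0)=0$ and $h(1)=1$. Hence it is subadditive and $h(x)\ge x$.

After $n_k$ searches of each box $k$, the *remaining mass* is $z=\sum_k\pi_k(1-\alpha_k)^{n_k}$. All these searches fail with probability $G(z)$. In that event $N$ has the posterior distribution $\mathbf p^z$ with generating function

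$$G_z(s)=G(zs)/G(z),$$

and the location probabilities become $\pi_k(1-\alpha_k)^{n_k}/z$.

A *separable strategy* specifies a test function $g_{\mathbf q}$ for every distribution $\mathbf q$. At each stage it searches the box maximizing $g_{\mathbf q}(\alpha_k,\pi_k,c_k)$, where $\mathbf q$ and $\boldsymbol\pi$ have their current values. Ties go to the lowest-numbered box. No regularity of $g_{\mathbf q}$ is assumed. The best known example is the *most inviting rule*, with test function $h_{\mathbf q}(\alpha\pi)/c$.

The positive-Poisson distributions have generating functions

$$P_\lambda(s)=\frac{e^{\lambda s}-1}{e^\lambda-1}\quad(\lambda>0),\qquad P_0(s)=s.$$

Smith and Kimeldorf showed that the most inviting rule is optimal for these distributions, and that for $m\ge3$ no other distribution has an optimal separable rule. Their converse uses analytic continuation and differentiation of an exact functional equation, and it gives no estimate of the loss. It leaves open whether a well-chosen test function might be almost optimal far outside the Poisson family.

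To measure the loss, define the *minimax regret*

$$\rho_m(\mathbf p)=\inf_{g}\ \sup_{\boldsymbol\pi,\boldsymbol\alpha,\mathbf c}\left(\frac{\text{risk of }g}{V}-1\right),$$

where $g$ ranges over separable strategies and the problems have $m$ boxes and prior $\mathbf p$. With $\|\cdot\|$ the supremum norm on $[0,1]$, let

$$d(\mathbf p)=\min_{\lambda\ge0}\|G-P_\lambda\|,\qquad D(\mathbf p)=\sup_{0<z\le1}d(\mathbf p^z).$$

The minimum exists because the norm is continuous in $\lambda$, is less than 1 at $\lambda=0$, and tends to 1 as $\lambda\to\infty$. Write $\lambda(\mathbf p)$ for the least minimizer. We have $D(\mathbf p^z)\le D(\mathbf p)\le1$, and $D$ vanishes exactly on the positive-Poisson family.

Our result is that there are absolute constants $C_1,C_2>0$ such that

$$C_1D(\mathbf p)\le\rho_m(\mathbf p)\le C_2D(\mathbf p)\qquad\text{for every }\mathbf p\text{ and every }m\ge4.\tag{1.1}$$

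For $m=3$ the same bounds hold for $\sup_z\rho_3(\mathbf p^z)$. No moment condition on $N$ is needed. The constants produced by the proof are far apart, and we do not optimize them. We do not treat $m=2$, for which Assaf and Zamir (1987) disproved a conjecture of Smith and Kimeldorf.

The closest related results concern sequencing. When all $\alpha_k=1$, reversing the order of search gives the single-machine problem with processing times $\pi_k$, weights $c_k$ and delay cost $G$. Rothkopf and Smith (1984) showed that only linear and exponential delay costs admit optimal priority indices. Rothblum and Rothkopf (1994) extended this to indices recomputed at each stage. Both are exact characterizations. Höhn and Jacobs (2015) found the worst-case ratio of one particular index, corresponding to $\pi/c$. Megow and Verschae (2018) gave an approximation scheme, which is not an index rule.

The greedy analysis of Feige, Lovász and Tetali (2004), extended by Streeter and Golovin (2008), bounds the risk of the most inviting rule by $4V$. For a Pandora's box model, Vu, Choi, Ravindran and Fu (2026) bound from above the regret of a given index under dependence. We know of no earlier matching bounds for the class of all separable strategies.

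Section 2 collects facts about exponential curves. Section 3 proves the lower bound by constructing two problems which differ in one cost and which no separable strategy can both solve well. Section 4 proves the upper bound. When $D$ is small, the strategy fits a positive-Poisson distribution to the current posterior and uses the index of the fit. Section 5 gives three examples.

Unless stated otherwise, constants implied by $O(\cdot)$ are absolute, and $A\asymp B$ means $A=O(B)$ and $B=O(A)$.

## 2. Exponential curves

For $\lambda,\mu\ge0$ put

$$\varphi_\lambda(x)=\int_0^xe^{-\lambda t}\,dt,\qquad H_\lambda(x)=\frac{\varphi_\lambda(x)}{\varphi_\lambda(1)}=1-P_\lambda(1-x),\qquad \ell(\lambda,\mu)=\left|\log\frac{1+\lambda}{1+\mu}\right|.$$

Note that $1/(1+\lambda)\le\varphi_\lambda(1)\le2/(1+\lambda)$. An *exponential curve* is a function $\beta\varphi_\lambda$ with $\beta>0$ and $\lambda\ge0$.

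**LEMMA 1.** (a) *For $x,y\in(0,1]$, the logarithms of $\varphi_\lambda(x)/\varphi_\lambda(y)$ and $\varphi_\mu(x)/\varphi_\mu(y)$ differ by at most $2\ell(\lambda,\mu)$. In particular $\|P_\lambda-P_\mu\|\le2\ell(\lambda,\mu)$. Also, $\ell(z\lambda,z\mu)\le\ell(\lambda,\mu)$ for $0<z\le1$.*

(b) *Let $K=\beta\varphi_\lambda$ and $\tilde K=\tilde\beta\varphi_\mu$ be exponential curves and let $0<y\le\frac12$. Suppose*

$$K(1)\le M,\qquad K(y)\ge1/M,\qquad e^{-\lambda y}\ge\tfrac12,$$

*and $|K-\tilde K|\le\delta$ at $y$ and at $2y$. If $\delta$ is small enough in terms of $M$, then $\ell(\lambda,\mu)=O(\delta)$ and $\|K-\tilde K\|=O(\delta)$, with constants depending only on $M$.*

(c) *If $\|P_\lambda-P_\mu\|\le\delta$ and $\delta$ is below an absolute constant, then $\ell(\lambda,\mu)=O(\delta)$.*

PROOF. (a) The quantity $-\partial_\lambda\log\varphi_\lambda(x)$ is the mean of the density proportional to $e^{-\lambda t}$ on $[0,x]$. It lies between 0 and $\min(\frac12,1/\lambda)\le2/(1+\lambda)$. Subtract the corresponding quantity for $y$ and integrate in $\lambda$. The last assertion follows by integrating $z/(1+zt)\le1/(1+t)$.

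(b) Since $K(2y)/K(y)=1+e^{-\lambda y}$, and likewise for $\tilde K$, we have $|\lambda-\mu|y=O(\delta)$. Moreover,

$$M^2\ge\frac{K(1)}{K(y)}\ge\frac1{(1+\lambda)y}.$$

Thus $|\lambda-\mu|=O(\delta)(1+\lambda)$, which gives $\ell(\lambda,\mu)=O(\delta)$. Part (a) and $\tilde K(y)/K(y)=1+O(\delta)$ now give $\tilde K/K=1+O(\delta)$ on $(0,1]$.

(c) Apply (b) to $H_\lambda$ and $H_\mu$, with $y=1/(2+2\lambda)$ and $M=7$. ∎

## 3. A lower bound for all separable strategies

Consider three boxes with perfect detection and positive location probabilities $x_1,x_2,x_3$. Put $u_i=h(x_i)$ and $v_i=h(1-x_i)$. For $\{i,j,k\}=\{1,2,3\}$, the order $(i,j,k)$ has risk

$$r(i,j,k)=c_i+(1-u_i)c_j+(1-v_k)c_k.$$

Consequently,

$$r(i,j,k)-r(j,i,k)=u_jc_i-u_ic_j,\tag{3.1}$$

$$r(i,j,k)-r(i,k,j)=(v_j-u_i)c_j-(v_k-u_i)c_k.\tag{3.2}$$

Let $A_i$ be the smaller risk of the two orders beginning with $i$. Changing one cost by $t$ changes each difference $A_i-A_j$ by at most $|t|$.

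Call box $i$ *$\varepsilon$-forced* if $A_j>(1+\varepsilon)A_i$ for both $j\ne i$. Say that $\mathbf p$ has an *$\varepsilon$-reversal* if, for some $(x_1,x_2,x_3)$ and distinct $i,j,k$, there are two positive cost vectors differing only in $c_k$ such that $i$ is $\varepsilon$-forced for one and $j$ is $\varepsilon$-forced for the other. A separable strategy cannot follow such a change, because its comparison of $i$ with $j$ ignores $c_k$.

As in Lemma 5 of Smith and Kimeldorf, we start from the costs $c_i=u_i$, at which all three boxes are equally inviting. By (3.1), the two orders ending in $k$ then have a common risk $R_k$, and

$$R_k-R_j=(v_j-u_i)u_j-(v_k-u_i)u_k.\tag{3.3}$$

Subadditivity gives $0\le v_j-u_i\le u_k$, so $|R_k-R_j|\le u_ju_k$. Fix $\sigma=1/200$.

**LEMMA 2.** *Suppose $\mathbf p$ has no $\varepsilon$-reversal. If $u_1+\sigma\le u_2\le\frac1{10}$, then $R_1,R_2,R_3$ differ by $O(\varepsilon)$.*

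PROOF. Here $u_3\ge0.8$, $v_1\ge v_2\ge0.9$ and $v_3\le0.2$. We use the following observation three times. Suppose two cost vectors in $[0,10]^3$ differ only in $c_k$, that $A_i-A_j$ is at least $\eta$ for one and at most $-\eta$ for the other, and that $A_k\ge\min(A_i,A_j)+\eta$ for both. Then $\eta\le30\varepsilon$. Otherwise, since all risks are at most 30, we would have an $\varepsilon$-reversal, after slightly increasing any zero cost.

*Step 1: $R_1\le\min(R_2,R_3)+O(\varepsilon)$.* Suppose $\gamma=R_1-\min(R_2,R_3)>0$, and note that $\gamma\le u_1$. At the costs $(u_1+t,u_2,u_3)$, the orders $(2,3,1)$ and $(3,2,1)$ have a common risk $r$. By (3.2), $A_2=r-e_2^+$ and $A_3=r-e_3^+$, where

$$e_2=R_1-R_3-t(v_1-u_2),\qquad e_3=R_1-R_2-t(v_1-u_3).$$

At both $t=\gamma/4$ and $t=\gamma/2$ we have $\max(e_2,e_3)\ge\gamma/2$. Between these values, $e_2-e_3$ changes by $(u_3-u_2)\gamma/4\ge\gamma/10$. Hence $|A_2-A_3|\ge\gamma/20$ at one of them. Fix that $t$.

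If instead $c_1=1$ and $c_2,c_3\le1$, then (3.2) shows that box 1 is best left to the end after either 2 or 3. In that case $A_2-A_3=u_3c_2-u_2c_3$.

Now take $c_3=u_3$ and $c_2=u_2\pm\gamma/40$. With the appropriate sign, $A_2-A_3$ has opposite signs at $c_1=u_1+t$ and at $c_1=1$, and its absolute value is at least $\gamma/50$ at both. By (3.1), at both cost vectors an order beginning with 1 improves by at least $\sigma\gamma/5$ when its first two boxes are exchanged. The observation gives $\gamma=O(\varepsilon)$.

*Step 2: $|R_2-R_3|=O(\varepsilon)$.* Suppose $\{j,k\}=\{2,3\}$ and $\gamma=R_k-R_j>0$. Take

$$0\le c_1\le u_1,\qquad c_j=u_j,\qquad c_k=u_k+t,\qquad 0\le t\le\gamma.$$

Then $r(1,j,k)-r(1,k,j)=\gamma-t(v_k-u_1)\ge0$, so $A_1=r(1,k,j)$. As a function of $t$, this has slope $1-u_1$, whereas $A_j$ has slope at most $1-u_j$. Thus $f(c_1,t)=A_1-A_j$ increases in $t$ at rate at least $\sigma$.

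By Step 1, $f(u_1,0)\ge R_j-R_1\ge-O(\varepsilon)$. Unless $\gamma=O(\varepsilon)$, it follows that $f(u_1,\gamma/2)\ge\sigma\gamma/3$. Also $f(0,\gamma/2)\le0$, because a free search may be made first. There is therefore a $c_1\in[0,u_1-\sigma\gamma/3]$ with $f(c_1,\gamma/2)=0$. For this $c_1$,

$$f(c_1,\gamma/4)\le-\sigma\gamma/4,\qquad f(c_1,3\gamma/4)\ge\sigma\gamma/4.$$

At both of these values of $t$, (3.1) gives

$$r(k,1,j)-r(1,k,j)\ge\sigma^2\gamma/3,\qquad r(k,j,1)-r(j,k,1)\ge\sigma\gamma/4.$$

The observation again gives $\gamma=O(\varepsilon)$.

*Step 3: $\min(R_2,R_3)\le R_1+O(\varepsilon)$.* Suppose $\gamma=\min(R_2,R_3)-R_1>0$. Then $\gamma\le R_2-R_1\le u_1/10$. If $v_3-u_2<u_1/10$, then (3.3) gives $R_3-R_1\ge0.7u_1$. In that case $R_3-R_2\ge0.6u_1\ge\gamma$, and Step 2 finishes the proof.

Otherwise take $c_1=u_1-\gamma/4$ and $c_2=u_2$. Since $A_1-A_2=\gamma$ at the costs $(u_1,u_2,u_3)$, we have $A_1-A_2\ge\gamma/2$ when $c_3=u_3+\gamma/4$. When $c_3=10$,

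$$r(2,3,1)-r(2,1,3)=10(v_3-u_2)-(v_1-u_2)c_1\ge0,$$

and hence $A_2=r(2,1,3)=r(1,2,3)+u_2\gamma/4\ge A_1+\sigma\gamma/4$. For both values of $c_3$, (3.1) shows that an order beginning with 3 can be improved by at least $\sigma\gamma/4$. Thus $\gamma=O(\varepsilon)$. ∎

An approximate equation cannot be differentiated. We instead reduce the conclusion of Lemma 2 algebraically to an approximate Cauchy equation. The latter is handled by the doubling argument of Hyers (1941), in a form for intervals (compare Skof (1983)).

**LEMMA 3.** *Suppose $\mathbf p$ has no $\varepsilon$-reversal, where $\varepsilon$ is below a suitable absolute constant. Define $L$ by $h(L)=0.02$. There is an exponential curve $K=\beta\varphi_\lambda$ with $\lambda\le3\beta$ and $K(1)=O(1)$ such that $|h-K|=O(\varepsilon)$ on $[0,L]$.*

PROOF. Write $\approx$ for equality up to $O(\varepsilon)$. For real $B$, define the commutative and associative operation $a\oplus_Ba'=a+a'-Baa'$, and put

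$$\Phi_B(x)=h(x)\oplus_Bh(1-x).$$

Call a pair $x,y>0$ *admissible* if $h(x),h(y)\le0.1$ and $|h(x)-h(y)|\ge\sigma$.

*Step 1: an addition law for each pair.* Let $(x,y)$ be admissible, in either order, and take $(x_1,x_2,x_3)=(x,y,1-x-y)$. Lemma 2 and (3.3) give

$$u_2v_2-u_1v_1\approx u_3(u_2-u_1),\tag{3.4}$$

$$u_3(v_3-u_2)\approx u_1(v_1-u_2),\qquad u_3(v_3-u_1)\approx u_2(v_2-u_1).\tag{3.5}$$

In particular,

$$h(x+y)-h(y)\ge0.8\,h(x)-O(\varepsilon).\tag{3.6}$$

By (3.4), $|u_2v_2-u_1v_1|\ge\sigma/2$. Hence exactly one number $B=B(x,y)$ satisfies $\Phi_B(x)=\Phi_B(y)$. It is $O(1)$, and

$$\Phi_{B'}(x)\approx\Phi_{B'}(y)\quad\text{implies}\quad B'\approx B(x,y).\tag{3.7}$$

The definition of $B$ and (3.4) give $v_2-v_1\approx(Bu_3-1)(u_2-u_1)$. Write the left side of (3.4) as $u_2(v_2-v_1)+v_1(u_2-u_1)$, substitute, and divide by $u_2-u_1$. The result is $v_1\approx u_2\oplus_Bu_3$. Inserting this in the first relation of (3.5) and dividing by $u_3$ gives $v_3\approx u_1\oplus_Bu_2$. By associativity, $v_3\oplus_Bu_3\approx u_1\oplus_Bv_1$. Thus, for $B=B(x,y)$,

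$$h(x+y)\approx h(x)\oplus_Bh(y),\qquad \Phi_B(x+y)\approx\Phi_B(x)=\Phi_B(y).\tag{3.8}$$

*Step 2: a common parameter.* Define $w$ by $h(w)=0.01$, and let $0.03\le h(y)\le0.08$. The pairs $(w,y)$ and $(w,y+w)$ are admissible. Two applications of (3.6) and subadditivity give

$$0.015\le h(y+2w)-h(y)\le h(2w)\le0.02.$$

So $(y,y+2w)$, $(2w,y)$ and $(w,2w)$ are admissible too.

Put $B=B(w,y)$. By (3.8), $\Phi_B$ has approximately equal values at $w$, $y$ and $y+w$. By (3.7) and (3.8) for the pair $(w,y+w)$, it has approximately the same value at $y+2w$. The function $\Phi_{B(2w,y)}$ also has approximately equal values at $y$ and $y+2w$. Therefore (3.7) gives $B\approx B(y,y+2w)\approx B(2w,y)$. It follows that $\Phi_B(2w)\approx\Phi_B(y)=\Phi_B(w)$, and so $B\approx b$, where $b=B(w,2w)$ does not depend on $y$. We have shown that

$$\Phi_b(y)\approx\Phi_b(w)\qquad\text{whenever }0.03\le h(y)\le0.08.\tag{3.9}$$

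At $h(y)=0.08$, (3.8) gives $h(y+w)-h(y)\approx h(w)(1-0.08b)$. The left side lies between $0.8h(w)-O(\varepsilon)$ and $h(w)$. Hence $-O(\varepsilon)\le b\le2.5+O(\varepsilon)$. Replacing $b$ by $\max(b,0)$, we may assume $0\le b\le3$.

Now let $0<h(x)\le0.02$ and $0.03\le h(y)\le0.06$, and return to the notation of Step 1 with $B=B(x,y)$. By (3.8) and (3.9), each of $\Phi_B$ and $\Phi_b$ has approximately equal values at $y$ and $x+y$. Subtraction gives

$$(B-b)(u_3v_3-u_2v_2)\approx0.$$

By (3.5), the second factor is approximately $u_1(u_3-u_2)$. Since $u_3-u_2\ge0.7$, we get $(B-b)h(x)\approx0$. Thus

$$h(x+y)\approx h(x)\oplus_bh(y).\tag{3.10}$$

*Step 3: solving the equation.* Where $h\le0.1$, put $\psi=-b^{-1}\log(1-bh)$, with $\psi=h$ if $b=0$. Then (3.10) becomes $\psi(x+y)\approx\psi(x)+\psi(y)$. If $x,x'\ge0$, $x+x'\le L$ and $h(y)=0.03$, we obtain

$$\psi(x+x')+\psi(y)\approx\psi(x+x'+y)\approx\psi(x')+\psi(x+y)\approx\psi(x')+\psi(x)+\psi(y).$$

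So $\psi$ is additive on $[0,L]$ up to an error $\delta=O(\varepsilon)$.

Let $\beta=\psi(L)/L$, $e(x)=\psi(x)-\beta x$ and $M=\max_{[0,L]}|e|$. For $x\le L/2$, doubling gives $|e(x)|\le(M+\delta)/2$. For $x>L/2$ we have $|e(x)|\le|e(L-x)|+\delta$, because $e(L)=0$. Hence $M\le3\delta$. Inverting the definition of $\psi$ gives $h\approx K=\beta\varphi_{b\beta}$ on $[0,L]$.

*Step 4: bounding $K(1)$.* We have $K(1)\le\min(\beta,1/b)$. If $L\ge10^{-4}$, then $\beta=O(1)$. Otherwise put $x=L/2$, so that $h(x)\ge0.01$. For every $n\ge1$,

$$(1-x)^{2n}-(1-2x)^n\le nx^2(1-x)^{2n-2}\le x.$$

Averaging over $N$ and using Jensen's inequality,

$$2h(x)-h(2x)\ge E\big[(1-(1-x)^N)^2\big]-x\ge h(x)^2-x\ge h(x)^2/2.$$

The left side is approximately $bh(x)^2$. Hence $b\ge\frac13$ and $K(1)\le3$. ∎

The next lemma joins the local approximations belonging to different posteriors.

**LEMMA 4.** *If no $\mathbf p^z$ with $0<z<1$ has an $\varepsilon$-reversal, then $D(\mathbf p)=O(\varepsilon)$.*

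PROOF. Since $D\le1$, we may assume $\varepsilon$ small. Write $h_z$ for $h_{\mathbf p^z}$, and let $K_z$ be the curve given by Lemma 3. The number $E^*=\sup_{0<z<1}\|h_z-K_z\|$ is finite.

Fix $z$, define $\xi$ by $h_z(\xi)=0.01$, and put $z'=z(1-\xi)$. Then

$$h_{z'}(x)=\frac{h_z(\xi+(1-\xi)x)-h_z(\xi)}{0.99}.$$

Define $\tilde K$ by the same formula with $K_z$ in place of $h_z$. It is an exponential curve.

Choose $y$ with $h_{z'}(2y)=0.01$. Then $h_z(\xi+2(1-\xi)y)<0.02$, so both $\tilde K$ and $K_{z'}$ are within $O(\varepsilon)$ of $h_{z'}$ on $[0,2y]$. By concavity, $0.004\le K_{z'}(y)\le0.011$. Writing $K_{z'}=\beta\varphi_\lambda$, we also have

$$e^{-\lambda y}=1-(\lambda/\beta)K_{z'}(y)\ge\tfrac12.$$

Lemma 1(b) therefore gives $\|\tilde K-K_{z'}\|=O(\varepsilon)$.

On $[0,\xi]$ we have $|h_z-K_z|=O(\varepsilon)$. On $[\xi,1]$,

$$|h_z-K_z|\le|h_z(\xi)-K_z(\xi)|+0.99\,\|h_{z'}-\tilde K\|\le O(\varepsilon)+0.99E^*.$$

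Taking the supremum over $z$ yields $E^*=O(\varepsilon)$.

In particular $K_z(1)=1+O(\varepsilon)$. The function $K_z/K_z(1)$ is one of the $H_\lambda$, so $d(\mathbf p^z)=O(\varepsilon)$. The case $z=1$ follows because $G_z\to G$ uniformly as $z\uparrow1$. ∎

**THEOREM 1.** *There is an absolute constant $C_1>0$ such that, for every $\mathbf p$,*

$$\rho_m(\mathbf p)\ge C_1D(\mathbf p)\quad(m\ge4),\qquad\sup_{0<z\le1}\rho_3(\mathbf p^z)\ge C_1D(\mathbf p).$$

*Each bound is witnessed by two problems with perfect detection which differ in a single cost and do not depend on the strategy.*

PROOF. Assume $D(\mathbf p)>0$ and put $\varepsilon=C_1D(\mathbf p)$. If $C_1$ is small enough, Lemma 4 provides a $z<1$ for which $\mathbf p^z$ has an $\varepsilon$-reversal. Let $c_k$ be the cost that varies. A separable strategy either begins with box $k$ in one of the two problems, or begins with the same box in both. In at least one problem it therefore fails to begin with the forced box. This proves the assertion for three boxes.

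For $m\ge4$, start from $\mathbf p$ and give the three boxes of the reversal probabilities $zx_1,zx_2,zx_3$. Add $m-3$ auxiliary boxes with perfect detection, total probability $1-z$, and cost $\eta$ each. As long as the strategy selects $k$ in neither problem, it makes identical selections in the two. If it never selects one of the three main boxes, its risk is infinite. Otherwise, in at least one problem, the first main box $j$ that it selects is not the forced box $i$.

Making all auxiliary searches first and free of charge could only lower the risk. So the risk in that problem is at least $G(z)A_j$, with $A_j$ computed under $\mathbf p^z$. On the other hand, $V\le(m-3)\eta+G(z)A_i$. Since $A_j>(1+\varepsilon)A_i$, a sufficiently small $\eta$ makes the ratio exceed $1+\varepsilon$ in each of the finitely many cases. ∎

The proof is unchanged if the test function may also depend on the number of the box and on the list of boxes already searched. If the test functions are drawn at random, the expected regret in one of the two problems is at least half the stated bound.

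## 4. A separable strategy attaining the bound

The *fitted rule* is the separable strategy with test functions

$$g_{\mathbf q}(\alpha,\pi,c)=H_{\lambda(\mathbf q)}(\alpha\pi)/c.\tag{4.1}$$

A bound on $\|G-P_\lambda\|$ does not by itself control the relative error in a risk, since a very expensive search may be reached with very small probability. We shall compare with a new Poisson model each time the probability of continued failure is halved.

Let $D_0>0$ be a sufficiently small absolute constant. In the next two lemmas $D=D(\mathbf p)\le D_0$, $\lambda=\lambda(\mathbf p)$, $P=P_\lambda$ and $H=H_\lambda$.

**LEMMA 5.** (a) *If $G(z)\ge\frac14$, then $\ell(\lambda z,\lambda(\mathbf p^z))=O(D)$.*

(b) *For $0\le a'\le a\le1$,*

$$G(a)-G(a')\ge P(a)-P(a')-O(D)\sqrt{P(a)}.$$

PROOF. Since $P_{\lambda z}(s)=P(zs)/P(z)$, we have $\|G_z-P_{\lambda z}\|\le2D/G(z)\le8D$. Thus $\|P_{\lambda z}-P_{\lambda(\mathbf p^z)}\|\le9D$, and Lemma 1(c) proves (a).

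For (b), assume $D>0$. Define $z_n$ by $G(z_n)=2^{-n}$ and put $\lambda_n=\lambda(\mathbf p^{z_n})$. Part (a), applied to $\mathbf p^{z_i}$, gives $\ell(\lambda_iz_{i+1}/z_i,\lambda_{i+1})=O(D)$. For $i<n$, multiply both arguments by $z_n/z_{i+1}$, which does not increase $\ell$, and sum over $i$. We obtain $\ell(\lambda z_n,\lambda_n)=O(nD)$, and hence

$$\|G_{z_n}-P_{\lambda z_n}\|=O((n+1)D).$$

For $a\in[z_{n+1},z_n]$ we have $G(a)/G(z_n)\ge\frac12$, so

$$\frac{P(a)}{P(z_n)}=\frac{G(a)}{G(z_n)}\big(1+O((n+1)D)\big).$$

Let $n_0=\lceil2\log_2(1/D)\rceil$. The quantity $(n_0+1)^2D$ is small when $D_0$ is small. Multiplying the estimates for successive intervals gives

$$P(a)=G(a)\big(1+O((n+1)^2D)\big)\qquad(a\in[z_{n+1},z_n],\ n\le n_0).$$

On these intervals $P(a)\ge2^{-n-2}$, and therefore $|G(a)-P(a)|=O(D)\sqrt{P(a)}$. For $a\le z_{n_0}$, both $G(a)$ and $P(a)$ are at most $2D^2$. Thus

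$$|G-P|=O(D)\big(\sqrt P+D\big)\quad\text{on }[0,1].$$

This proves (b) when $P(a)\ge D^2$. When $P(a)<D^2$, the left side of (b) is nonnegative and $P(a)-P(a')\le D\sqrt{P(a)}$. ∎

Call the $r$th search of box $k$ a *look*, with cost $c_k$ and mass $\alpha_k\pi_k(1-\alpha_k)^{r-1}$. Looks of mass zero are useless, and the rules considered here never select them, so we discard them. From now on $c_j$ and $x_j$ denote the cost and mass of look $j$. The masses sum to 1.

A searching sequence of finite risk is an ordering of all the looks which respects their natural order within each box. Its risk is $\sum_jc_jG(a_j)$, where $a_j$ is the mass remaining just before look $j$. An optimal sequence exists (Smith and Kimeldorf (1975), Section 1).

**LEMMA 6.** *If $D\le D_0$, the fitted rule has risk at most $(1+O(D))V$.*

PROOF. We use two elementary facts. The first is

$$P(a)-P(a-x)=e^{-\lambda(1-a)}H(x)\le H(x).\tag{4.2}$$

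The second is that, for every ordering of the looks,

$$\sum_jH(x_j)\sqrt{P(a_j)}\le\frac1{\varphi_\lambda(1)}\sum_j\int_{1-a_j}^{1-a_j+x_j}e^{-\lambda t/2}\,dt\le2.\tag{4.3}$$

Here we used $P(a)\le e^{-\lambda(1-a)}$ and the fact that the intervals of integration do not overlap.

*Step 1: prices and blocks.* The *price* of look $j$ is $\tau_j=c_j/H(x_j)$. Suppose the remaining mass $z$ satisfies $G(z)\ge\frac14$. By Lemmas 5(a) and 1(a), an available look $j$ has test value

$$e^{O(D)}\frac{H_{\lambda z}(x_j/z)}{c_j}=\frac{e^{O(D)}}{H(z)\,\tau_j}.$$

Prices increase within each box. Hence the selected look has price at most $1+O(D)$ times the least price among all remaining looks.

There are only finitely many such stages. Otherwise some look would never be made, and infinitely many looks would have bounded price, which is impossible because their masses tend to zero.

Let the *block* $B$ consist of the looks which the rule begins while $G(z)>\frac12$. For $j\in B$, let $\tau_j'$ be the least price among the looks remaining when $j$ is selected. Let $\tau$ be this value for the last look of $B$, and put $\tau_j'=\tau$ for $j\notin B$. Then $\tau_j'\le\tau_j$ for every look. On $B$ the numbers $\tau'_j$ are nondecreasing and $\tau_j\le(1+O(D))\tau_j'$.

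*Step 2: moving the block to the front.* Let $\mathbf s$ be optimal. Let $\mathbf s'$ consist of $B$, in the order chosen by the rule, followed by the other looks in their order in $\mathbf s$. The two sequences differ only in a finite initial segment. If $a_j$ and $a_j'$ are the respective remaining masses, then

$$r(\mathbf s')-V=\sum_j\tau_jH(x_j)\,[G(a_j')-G(a_j)].$$

For $j\notin B$ we have $a_j'\le a_j$. Replacing $\tau_j$ by $\tau$ can only increase the term, and Lemma 5(b) then applies. For $j\in B$, replacing $\tau_j$ by $\tau_j'$ and $G$ by $P$ changes the term by $O(D)\tau H(x_j)$. Since $P(a_j')\ge\frac14$ on $B$, (4.3) gives $\sum_{j\in B}H(x_j)\le4$. Using (4.3) also for $\mathbf s$, we get

$$r(\mathbf s')-V\le\sum_j\tau_j'H(x_j)\,[P(a_j')-P(a_j)]+O(D)\tau.$$

The last sum is nonpositive, by the interchange argument of Smith and Kimeldorf. Indeed, take generating function $P$ and costs $\tau_j'H(x_j)$. By (4.2), the risk with adjacent looks in the order $i,j$ minus the risk with the order $j,i$ is

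$$e^{-\lambda(1-a)}H(x_i)H(x_j)(\tau_i'-\tau_j'),$$

where $a$ is the mass remaining before the pair. The sequence $\mathbf s'$ is sorted by nondecreasing $\tau_j'$. Therefore

$$r(\mathbf s')\le V+O(D)\tau.\tag{4.4}$$

*Step 3: bounding $\tau$.* Let $U$ be the set of looks remaining just before the last look of $B$. They all have price at least $\tau$, and their total mass $z^*$ satisfies $G(z^*)>\frac12$. Order $U$ as in $\mathbf s$, or as the rule does, and let $\bar a_j$ be the mass of $U$ remaining before $j$. By (4.2) and telescoping,

$$\sum_{j:\,G(\bar a_j)>1/4}c_jG(\bar a_j)\ \ge\ \frac\tau4\sum_{j:\,G(\bar a_j)>1/4}H(x_j)\ \ge\ \frac\tau4\Big(\frac14-2D\Big)\ \ge\ \frac\tau{32}.\tag{4.5}$$

For the ordering from $\mathbf s$ we have $a_j\ge\bar a_j$, so $\tau\le32V$.

Define further blocks by repeating the construction from the posterior state at the end of each block. Let $W_n$ be the unconditional expected cost of block $n$, with $B$ numbered 0. The looks counted in (4.5) for the rule lie in blocks 0 and 1. Hence $\tau\le32(W_0+W_1)$.

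*Step 4: summation.* Let $V_n$ be the optimal risk at the start of block $n$, multiplied by the probability of reaching that block. Put $V_n=W_n=0$ if the looks are already exhausted. Thus $V_0=V$. Deleting a block from an optimal sequence does not increase the mass remaining before any other look, so $V_{n+1}\le V_n$.

We have $r(\mathbf s')\ge W_0+V_1$, and every posterior satisfies $D(\mathbf p^z)\le D$. Applying (4.4) and Step 3 at the start of each block gives

$$W_n+V_{n+1}\le V_n+O(D)\min(V_n,\ W_n+W_{n+1}).$$

In particular $W_n\le2V$. Summing,

$$\sum_{i\le n}W_i\le V+O(D)\Big(2\sum_{i\le n}W_i+2V\Big).$$

Rearrange and let $n\to\infty$. ∎

For large $D$ a constant ratio suffices. The following bound is a case of the known results of Feige, Lovász and Tetali (2004) and Streeter and Golovin (2008). We include their argument because our sequences may be infinite.

**LEMMA 7.** *For every $\mathbf p$, the most inviting rule has risk at most $4V$.*

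PROOF. Let $S(t)$ be the probability that the looks completed by an optimal sequence within total cost $t$ all fail. Then $V=\int_0^\infty S(t)\,dt$.

Let $F_i$ be the probability that the most inviting rule reaches stage $i$, let $c_i$ be the cost it then pays, and put $e_i=(F_i-F_{i+1})/c_i$. At that stage no remaining look reduces the failure probability by more than $e_i$ per unit cost. By convexity of $G$, neither does any set of looks. Hence $S(t)\ge F_i-e_it$.

The disjoint rectangles $[0,F_i/(2e_i)]\times(F_{i+1}/2,F_i/2]$ therefore lie under the graph of $S$. Their areas are $c_iF_i/4$, and the risk of the rule is $\sum_ic_iF_i$. ∎

**THEOREM 2.** *Consider the separable strategy which uses* (4.1) *when the current distribution satisfies $D(\mathbf q)\le D_0$, and the most inviting rule otherwise. There is an absolute constant $C_2$ such that, for every $\mathbf p$, $m$, $\boldsymbol\pi$, $\boldsymbol\alpha$ and $\mathbf c$, its risk is at most $(1+C_2D(\mathbf p))V$.*

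PROOF. Once $D(\mathbf q)\le D_0$, this remains true at all later stages. If $D(\mathbf p)\le D_0$, apply Lemma 6. Otherwise the strategy agrees with the most inviting rule until the switch, if one occurs. From then on its risk is at most twice the optimal remaining risk, by Lemma 6. By Lemma 7 its total risk is at most $8V\le(1+7D(\mathbf p)/D_0)V$. ∎

Theorems 1 and 2, with $D(\mathbf p^z)\le D(\mathbf p)$, prove (1.1) and its version for three boxes.

## 5. Some particular distributions

The first example evaluates the minimax regret for a family which contains the case of a known number of objects.

**EXAMPLE 1.** Let $N$ be binomial with parameters $n\ge2$ and $\theta\in(0,1]$, conditioned to be positive. We show that

$$\rho_m(\mathbf p)\asymp\min(n\theta^2,\ 1/n)\qquad(m\ge4).\tag{5.1}$$

Here $h'(x)$ is proportional to $(1-\theta x)^{n-1}$. Put $\lambda=(n-1)\theta$ and $\kappa=(n-1)\theta^2$. Bernoulli's inequality gives

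$$0\le e^{-\lambda x}-(1-\theta x)^{n-1}\le\kappa x^2e^{-\lambda x}.$$

Integrating and normalizing yields $d(\mathbf p)=O(\kappa/(1+\lambda)^2)$.

For the reverse inequality, let $y=1/(6+6\lambda)$ and $\Delta_i=h(iy)-h((i-1)y)$ for $i=1,2,3$. On $[0,3y]$ we have $(1-\theta x)^{n-1}\ge\frac12$, so $\Delta_i\ge\frac1{24}$. Since $(\log h')''\le-\kappa$, the ratio $\omega(x)=h'(x+y)/h'(x)$ satisfies $(\log\omega)'\le-\kappa y$. Also $\omega(y)\ge\frac12$, and at least half of $\Delta_1$ comes from $[0,y/2]$. Hence

$$\Delta_2/\Delta_1\ge\omega(y)(1+\kappa y^2/4),\qquad\Delta_3/\Delta_2\le\omega(y).$$

Thus $\Delta_2^2-\Delta_1\Delta_3$ is at least a positive constant times $\kappa y^2$. This expression vanishes for every $H_\mu$, and it changes by $O(\|h-H_\mu\|)$ when $H_\mu$ is replaced by $h$. It follows that $d(\mathbf p)\asymp\kappa/(1+\lambda)^2$.

The last quantity increases with $\theta$, and passing to a posterior replaces $\theta$ by $\theta z/(1-\theta+\theta z)\le\theta$. So $D(\mathbf p)$ has the same order, which proves (5.1).

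When $\theta=1$ there are exactly $n$ objects and $\mathbf p^z=\mathbf p$. The minimax regret then has order $1/n$ for every $m\ge3$. By contrast, Höhn and Jacobs (2015) show that the classical index $\pi/c$, with perfect detection and an unrestricted number of boxes, has a worst-case ratio of order $n$.

The constant $C_1$ obtained above is very small, but the unavoidable loss can be appreciable.

**EXAMPLE 2.** Let $N$ take the values $M^4,M^2,1$ with probabilities $\frac12,\frac16,\frac13$. Take three boxes with perfect detection, $x_1=M^{-3}$ and $x_2=M^{-1}$. As $M\to\infty$,

$$(u_1,u_2,u_3)\to(\tfrac12,\tfrac23,1),\qquad(v_1,v_2,v_3)\to(1,1,\tfrac23).$$

For costs $(13,20,30)$, the vector $(A_1,A_2,A_3)$ tends to $(28,30,30)$. For costs $(13,20,60)$, it tends to $(43,40,60)$. For large $M$ this is a $0.07$-reversal, and it persists for $\mathbf p^z$ with $z$ near 1. By the proof of Theorem 1, $\rho_m(\mathbf p)\ge0.07$ for all $m\ge3$.

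Finally, the fitted rule in Theorem 2 cannot be replaced by the most inviting rule, although the latter uses the exact probability of success.

**EXAMPLE 3.** In the positive-Poisson distribution with parameter 1, move the mass $\delta=1/((e-1)n!)$ from $n$ to 1, where $n$ is large. Then

$$G(s)=P_1(s)+\delta(s-s^n)=P_1(s)(1+O(\delta)).$$

Hence $D(\mathbf p)=O(\delta)$, and $\rho_m(\mathbf p)=O(\delta)$ for all $m$.

Take $n+1$ boxes with perfect detection. Let $n$ small boxes have probability $1/(2n)$ and cost $H_1(1/(2n))\le1/n$. Let one large box have probability $\frac12$ and cost $(1+n\delta/4)H_1(\frac12)$. We have

$$h(x)=H_1(x)-\delta\,[(1-x)-(1-x)^n],$$

and at $x=1/(2n)$ the bracket tends to $1-e^{-1/2}>\frac13$. For large $n$, the ratio $h(\pi_k)/c_k$ is therefore at most $1-n\delta/3$ for a small box, and at least $1-\delta-n\delta/4$ for the large box. The most inviting rule begins with the large box.

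Under $P_1$, and without the factor $1+n\delta/4$, all orders have the same risk by (4.2). With that factor, putting the large box first instead of last adds $(n\delta/4)H_1(\frac12)^2\ge n\delta/16$ to the risk. The costs sum to at most 3, so replacing $P_1$ by $G$ changes each risk by at most $3\delta$. The regret of the most inviting rule is thus at least $(n/48-2)\delta$. Its ratio to the minimax regret tends to infinity with $n$.
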